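# Short proofs of convexity and approximation bounds for the maximum probability shortest path problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Resource constrained shortest path; Joint probabilistic constraints; Second-order cone programming

**Abstract**

We give elementary proofs of the theorems of Cheng and Lisser on paths that maximize the probability of meeting $K$ independent normal resource constraints. For zero means, convexity of the joint constraint at levels $p\ge F(\sqrt2)$, where $F$ is the standard normal distribution function, follows from one first derivative. For arbitrary means, assuming that an optimal path meets each constraint with probability at least $1/2$, we analyze their second-order cone upper bound by one rounding step. With $N$ equally spaced tangents and entrywise nonnegative covariance matrices, the bound is within a factor $2^{K/(N+1)}$ of the optimum. A two-arc instance shows that convergence can fail with negative covariances. Additional linear constraints restore the same factor for all covariance matrices.

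## 1. Introduction

The resource constrained shortest path problem asks for a cheap path whose consumption of several resources stays within given limits. When the consumptions are uncertain, one may instead fix a cost budget and look for the path most likely to respect all the limits. Cheng and Lisser [2] studied this stochastic problem (SRCSP for short) with independent normally distributed resource vectors. They obtained a convexity theorem for zero means [2, Theorem 4.0.2]. They also gave an exact reformulation [2, Theorem 4.1.1], which leads to the theorem underlying their algorithm: a second-order cone programming (SOCP for short) approximation bounds the optimum from above and converges to it [2, Theorem 4.1.2]. In this paper, we give self-contained proofs of these results, with one necessary correction to the convergence statement.

Convexity of joint normal constraints has been approached in several ways. Henrion and Strugarek [7] obtained a threshold equal to $F(\sqrt3)$ for zero means. Cheng and Lisser [2] lowered it to $F(\sqrt2)$ using auxiliary variables, the second derivative of a reciprocal quantile, and a Hessian. Minoux and Zorgati [10] and Zhang and Lisser [13] studied local concavity of the individual probabilities, while Laguel et al. [9] developed a general theory of transformations that reveal concavity. Our proof takes the substitution $s=1/t$ from [7, Lemma 3.1] and applies it directly to $\ln F(s)$. The substitution and the use of logarithms are known ideas. Together they reduce the theorem to the monotonicity of one ratio, and a short further check lowers the threshold to $F(4/3)$.

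For the SOCP approximation, the proof in [2] refers to three other works: the linearization of Fortet [4], the tangent approximation of [1], and the error analysis of Thakur [11]. For a related model, Dey et al. [3] bounded the error of piecewise linear approximations of $F$ by Taylor expansions. Our main simplification is to avoid estimating the gap between the quantile function and its tangents, a gap which is unbounded here. We round each variable up to the next tangent point, where the approximation is exact. Rounding is a standard device in approximation schemes, as in Hassin [6] for constrained shortest paths. Here it gives convergence, with an explicit rate, in a few lines.

The convergence statement of [2] is false for general covariance matrices. We prove it for the unchanged model when the covariances are nonnegative, which includes the independent arcs considered in the abstract and experiments of [2]. The same proof covers all covariance matrices once some linear constraints are added. The upper bound itself needs no correction.

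Section 2 fixes the notation. Section 3 proves the convexity theorem. Section 4 treats the reformulation, the SOCP approximation and the counterexample. Section 5 concludes.

## 2. SRCSP formulation

Consider an acyclic digraph with $n$ arcs, node–arc incidence matrix $M$, source–sink vector $b$, cost vector $c$ and budget $C$. The admissible paths form the set
$$X=\{x\in\{0,1\}^n:\ Mx=b,\ c^Tx\le C\},$$
which we suppose nonempty. The resource vectors $\tilde a_1,\dots,\tilde a_K$ are independent and normal, with means $\mu_k$ and possibly singular covariance matrices $V_k$. The resource limits are $d_1,\dots,d_K$. For $x\in\mathbb R^n$, put
$$\sigma_k(x)=\|V_k^{1/2}x\|,\qquad P_k(x)=\Pr\{\tilde a_k^Tx\le d_k\},\qquad P(x)=\prod_{k=1}^K P_k(x).$$
Each $\sigma_k$ is a seminorm, hence convex. By independence, $P(x)$ is the probability that all the limits are met, so the problem reads
$$\text{(SRCSP)}\qquad p^*=\max_{x\in X}P(x).$$

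Let $F$ and $f$ be the standard normal distribution function and density, with the conventions $F^{-1}(1)=+\infty$ and $\infty\cdot0=0$. For $0<q\le1$, we have the classical equivalence [8,12]
$$P_k(x)\ge q\iff F^{-1}(q)\,\sigma_k(x)\le d_k-\mu_k^Tx. \tag{1}$$
Indeed, if $\sigma_k(x)>0$, then $P_k(x)=F\big((d_k-\mu_k^Tx)/\sigma_k(x)\big)$. If $\sigma_k(x)=0$, both sides say that $\mu_k^Tx\le d_k$.

**Assumption.** In Section 4, as in [2], we fix $p_0\in[\frac12,1)$ and assume that an optimal path $x^*$ satisfies $P_k(x^*)\ge p_0$ for all $k$.

## 3. Convexity of the joint probabilistic constraints

In this section, we consider the set $M(p)=\{x\in\mathbb R^n:P(x)\ge p\}$. The following statement contains [2, Theorem 4.0.2].

**Theorem 3.1.** *If $\mu_k=0$ for all $k$ and $p\ge F(\sqrt2)$, then $M(p)$ is convex.*

**Proof.** Since $P_k\ge P$, equivalence (1) shows that $M(p)$ lies in the convex set
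$$D=\{x:\ \sqrt2\,\sigma_k(x)\le d_k,\ k=1,\dots,K\}.$$
Let $\varphi(t)=-\ln F(1/t)$ for $t>0$, extended continuously by $\varphi(0)=0$. Then
$$\varphi'(t)=\frac{s^2f(s)}{F(s)},\qquad s=\frac1t. \tag{2}$$
For $s\ge\sqrt2$, the numerator, a multiple of $s^2e^{-s^2/2}$, decreases in $s$, and the denominator increases. Thus $\varphi$ is increasing and convex on $[0,1/\sqrt2]$.

If $d_k>0$, it follows that $-\ln P_k=\varphi(\sigma_k/d_k)$ is convex on $D$. If $d_k\le0$, then either $D$ is empty or $P_k=1$ on $D$. Summing over $k$, we see that $-\ln P$ is convex on $D$, and $M(p)$ is one of its sublevel sets. $\square$

**Remark.** The same proof works with $4/3$ in place of $\sqrt2$. The logarithmic derivative in $s$ of the ratio in (2) is $\big(2-s^2-sf(s)/F(s)\big)/s$. On $[4/3,\sqrt2]$, we have $s^2\ge16/9$, and the decreasing function $sf(s)/F(s)$ is at least its value $0.2252\ldots>2/9$ at $\sqrt2$. So the ratio decreases on this interval too.

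## 4. SOCP approximation of SRCSP

The means are now arbitrary. Put
$$U=-\log_{p_0}2\ge1,\qquad g(y)=F^{-1}(p_0^{\,y}),\quad 0\le y\le U.$$
We first recover the exact reformulation [2, Theorem 4.1.1]. It motivates the approximation but is not used in its proof.

**Theorem 4.1.** *Under the Assumption, $p^*$ is the maximum of $p_0^{\sum_k y_k}$ over all $x\in X$ and $y\in[0,U]^K$ such that $g(y_k)\sigma_k(x)\le d_k-\mu_k^Tx$ for every $k$.*

**Proof.** By (1), the constraints say that $p_0^{y_k}\le P_k(x)$, so the objective is at most $P(x)\le p^*$. Equality holds for $x=x^*$ and $y_k=\log_{p_0}P_k(x^*)\in[0,1]$. $\square$

### 4.1. Tangent approximation

Differentiating $\ln F(g(y))=y\ln p_0$ gives
$$g'(y)=\ln p_0\cdot\frac{F(g(y))}{f(g(y))}<0,\qquad 0<y\le U.$$
Since $g\ge0$ and $F/f$ increases on $[0,\infty)$, the derivative $g'$ is increasing. Hence $g$ is convex and decreasing.

Let $\ell_j(y)=a_j+b_jy$ be the tangent to $g$ at $\eta_j\in(0,U]$, for $j=1,\dots,N$. Put also $a_0=b_0=0$ and $\eta_0=U$, and note that $g(U)=0$. Then, for $j=0,\dots,N$,
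$$b_j\le0,\qquad \ell_j\le g\ \text{ on }[0,U],\qquad \ell_j(\eta_j)=g(\eta_j). \tag{3}$$
Let $\delta$ be the length of the longest of the intervals into which the points $\eta_j$ divide $[0,U]$. Refining the approximation means letting $\delta\to0$.

The approximation of Cheng and Lisser [2, problem (15)] is the following, where $z_k=(z_{k1},\dots,z_{kn})$ and the constraints hold for all $i$, $j$ and $k$:
$$
\begin{aligned}
y^*=\min\quad&\sum_{k=1}^K y_k\\
\text{s.t.}\quad&\sigma_k(z_k)\le d_k-\mu_k^Tx,\\
&z_{ki}\ge a_jx_i+b_jy_{ki},\\
&0\le y_{ki}\le y_k\le U,\qquad y_{ki}\ge y_k+x_i-1,\\
&x\in X.
\end{aligned}\tag{4}
$$
To handle negative covariances, we allow the addition of variables $t_k$ and the constraints
$$z_{ki}\le Bx_i,\qquad 0\le t_k-z_{ki}\le B(1-x_i),\qquad\text{where } B=\max_j a_j. \tag{5}$$
This is Glover's linearization [5]. For binary $x$ and $z_k\ge0$, it forces $z_k=t_kx$.

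**Theorem 4.2.** *Under the Assumption, $p^*\le p_0^{y^*}$, with or without (5). Suppose moreover that either every $V_k$ has nonnegative entries, or (5) is added to (4). Then*
$$p^*\le p_0^{y^*}\le p_0^{-K\delta}\,p^*. \tag{6}$$
*In these cases $p_0^{y^*}\to p^*$ as $\delta\to0$. For $\eta_j=jU/(N+1)$, $j=1,\dots,N$, the factor $p_0^{-K\delta}$ equals $2^{K/(N+1)}$.*

**Proof.** First, we turn the optimal path into a feasible solution. Take
$$x=x^*,\quad y_k=\log_{p_0}P_k(x^*)\in[0,1],\quad y_{ki}=y_kx_i,\quad t_k=\max_j\ell_j(y_k),\quad z_k=t_kx.$$
The linear constraints in (4) and (5) hold because $y_k\le1$, $\ a_jx_i+b_jy_{ki}=\ell_j(y_k)x_i$ and $0\le t_k\le B$. By (3) and (1),
$$\sigma_k(z_k)=t_k\sigma_k(x)\le g(y_k)\sigma_k(x)\le d_k-\mu_k^Tx.$$
The solution is therefore feasible, and $p_0^{y^*}\ge p_0^{\sum_ky_k}=p^*$.

Second, we round an arbitrary feasible solution. Fix $k$, and choose $j$ with $y_k\le\eta_j\le y_k+\delta$. The constraints of index $0$ give $z_k\ge0$. If $x_i=1$, then $y_{ki}=y_k$, and (3) gives
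$$z_{ki}\ge\ell_j(y_k)\ge\ell_j(\eta_j)=g(\eta_j).$$
Thus $z_k\ge g(\eta_j)x\ge0$ componentwise. Since either $V_k$ has nonnegative entries or $z_k$ is a multiple of $x$, we get
$$g(\eta_j)\sigma_k(x)\le\sigma_k(z_k)\le d_k-\mu_k^Tx.$$
By (1), $P_k(x)\ge p_0^{\eta_j}\ge p_0^{y_k+\delta}$. Multiplying over $k$ yields
$$p^*\ge P(x)\ge p_0^{K\delta+\sum_ky_k},$$
and minimizing $\sum_ky_k$ proves (6). For equally spaced points, $\delta=U/(N+1)$ and $p_0^{-U}=2$. $\square$

The solution built in the first step also satisfies $M(y_{k1},\dots,y_{kn})^T=y_kb$. Hence the continuous relaxation used for branch-and-bound in [2, (16)–(17)], which includes these equations, gives a valid upper bound as well.

### 4.2. An instance with negative covariance

We now show that (4) alone need not converge for general covariance matrices. Let the graph be a path with two arcs, within budget, so that $X=\{(1,1)\}$. Take any $K\ge1$, let $p_0=\frac12$, and set
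$$\mu_k=0,\qquad d_k=1,\qquad V_k=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad k=1,\dots,K.$$
These matrices are positive definite, with $\sigma_k(1,1)=\sqrt2$ and $\sigma_k(2,1)=1$. The Assumption holds, and $p^*=F(1/\sqrt2)^K$.

Choose $y_k=y_{k1}=y_{k2}=\log_{p_0}F(1)$ and $z_k=(2,1)$. Since $\ell_j(y_k)\le g(y_k)=1$, this solution is feasible for (4), whatever the tangent points. Consequently
$$p_0^{y^*}\ge F(1)^K>F(1/\sqrt2)^K=p^*$$
for every $N$. So the convergence statement of [2, Theorem 4.1.2] requires a condition on the covariances or additional constraints such as (5).

## 5. Conclusions

The results of [2] follow from the equivalence (1) and two first derivatives. For zero means, the monotonicity of $s^2f(s)/F(s)$ gives convexity at levels $p\ge F(\sqrt2)$, and indeed $p\ge F(4/3)$. Under the Assumption, rounding to the next tangent point gives convergence of the SOCP bound, with factor $2^{K/(N+1)}$ on a uniform grid. This holds for the original model when the covariances are nonnegative, and for all covariance matrices after adding (5). We do not claim that the convexity threshold or the rate is optimal.
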